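\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Short Proof of the Sample Complexity of Set Membership Estimation under Convex Disturbance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bound of Xu and Li on the diameter of the membership set of a linear control system whose disturbances lie in a convex set. The main observation is that, for a wrong parameter, the distance from the residual to the disturbance set satisfies a small-ball condition of its own. One elementary lemma then rules out all wrong parameters at once. The proof needs no excitation windows, no stopping times, and no conditioning on persistent excitation. It recovers the original theorem for all parameter values, with the same constants and without the polynomial prefactors. It also yields convergence rates with no logarithmic factor in the horizon.
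\end{abstract}

\section{Introduction}

Much of the finite-sample theory of system identification concerns the system $x_{t+1}=A^*x_t+B^*u_t+w_t$ observed along a single trajectory. For least squares, the dependence among the samples can be handled by the block-martingale small-ball (BMSB) condition \cite{simchowitz}. This condition asks that the regressor have a fixed conditional probability of being large in any given direction.

When $w_t$ lies in a known set $\W$, set membership estimation (SME) instead returns all parameters that are consistent with the data. Li, Yu, Conger, Kargin and Wierman \cite{li} bounded the diameter of this set under the BMSB condition when $\W$ is a cube. Xu and Li \cite{xu} extended the bound to compact convex $\W$.

The proof in \cite{xu} cuts the trajectory into windows of length $m$ and imports from \cite{li} a bound on the probability that persistent excitation (PE) fails in some window. For each point of a net and each window, it then constructs a stopping time and selects a supporting half-space at that time. Finally, it estimates a chain of conditional probabilities for the stopped disturbances. The last step is delicate, because the PE event depends on those same disturbances.

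\medskip\noindent\textbf{Contributions.}
We prove the main theorem of \cite{xu} (Theorem~2 there) without this construction. We apply the small-ball method directly to the constraint violation $\dist(x_{t+1}-\hat Ax_t-\hat Bu_t,\W)$. This quantity is Lipschitz in $(\hat A,\hat B)$ and vanishes on the membership set. For a fixed wrong parameter, it has a fixed conditional probability of being large at each step. A Chernoff bound and a union bound (Lemma~\ref{lem}) therefore give a one-term estimate in which $m$ does not appear (Theorem~\ref{thm1}).

This estimate implies the bound of \cite{xu} unless the boundary-visiting probability is close to one. In that case Helly's theorem shows that $\W$ itself is small, and the same lemma finishes the proof (Theorem~\ref{thm2}). No result on SME or on PE is quoted.

\medskip\noindent\textbf{Related works.}
Earlier stochastic analyses of SME assume PE \cite{bai,akcay,lu}. The closest works are \cite{li,xu}. From them we keep the use of a net of error matrices, and the observation that a disturbance near a supporting hyperplane excludes errors along its normal. The window method of \cite{li} has since been used for analytic nonlinear systems \cite{musavi} and for bilinear systems \cite{yi}. For linear bandits, \cite{bandit} analyzes SME without PE through enclosing ellipsoids; that work bounds the regret and not the diameter. The related Chebyshev estimator is studied for linear regression in \cite{neykov}, and a minimax lower bound of order $1/T$ for linear systems with bounded noise is proved in \cite{zeng}.

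Lemma~\ref{lem} is a routine instance of the small-ball method of Koltchinskii and Mendelson \cite{km}, which was adapted to dependent data in \cite{simchowitz}. The reverse Markov inequality for an average of indicators, used in Appendix~\ref{app:thm1}, is also standard in that method. What we add is the choice of the function to which the lemma is applied, and the reduction by Helly's theorem.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|_2$ for the Euclidean norm and $\dist$ for the Euclidean distance to a set. Matrices are viewed as Euclidean vectors under the Frobenius norm $\|\cdot\|_F$, and diameters are measured accordingly. Relations between random variables hold almost surely.

\medskip\noindent\textbf{Mathematical preliminaries.}
We use two classical facts.
\begin{itemize}
\item \emph{Nets.} For $0<r\le1$, the unit sphere of $\R^k$ has a subset of at most $(3/r)^k$ points such that every unit vector is within distance $r$ of one of them. Indeed, take a maximal $r$-separated subset. The open balls of radius $r/2$ around its points are disjoint and lie in a ball of radius $3/2$.
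\item \emph{Helly's theorem} \cite{helly}. A family of compact convex subsets of $\R^k$, finite or infinite, has a common point if every subfamily of at most $k+1$ members has one.
\end{itemize}

\section{Problem Formulation}

Let $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and $n_z=n_x+n_u$. With $z_t=(x_t^\top,u_t^\top)^\top$ and $\theta^*=(A^*,B^*)$, the system is $x_{t+1}=\theta^*z_t+w_t$. The membership set after $T$ steps is
\[
\Theta_T=\bigl\{\theta\in\R^{n_x\times n_z}:\ x_{t+1}-\theta z_t\in\W\ \text{ for all }0\le t<T\bigr\}.
\]
Let $\F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$.

\medskip\noindent\textbf{Assumptions.}
The following are Assumptions 1, 2 and 4 of \cite{xu}. We omit the conditions on the mean and covariance of $w_t$ and on the interior of $\W$, which we do not need.

\begin{assumption}[Bounded i.i.d.\ noise]\label{a1}
The $w_t$ are i.i.d.\ with values in a compact convex set $\W\subseteq\R^{n_x}$, and $w_t$ is independent of $\F_t$.
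\end{assumption}

\begin{assumption}[Boundedness and BMSB]\label{a2}
There are $b_z,\sigma_z,p_z>0$ such that $\|z_t\|_2\le b_z$ for all $t$, and
\[
\PP\bigl(|\lambda^\top z_t|\ge\sigma_z\mid\F_{t-1}\bigr)\ge p_z
\quad\text{for all unit vectors }\lambda\in\R^{n_z}\text{ and all }t\ge2 .
\]
\end{assumption}

\begin{assumption}[Slice-visiting noise]\label{a3}
There is a finite or infinite family of points $c_i\in\partial\W$ and unit vectors $h_i$ such that the half-spaces $\{w:h_i^\top(w-c_i)\ge0\}$ contain $\W$ and have compact intersection. For each $\epsilon>0$ there is $p_w(\epsilon)>0$ such that every slice
\[
S_i^\epsilon=\{w\in\W:\ h_i^\top(w-c_i)\le\epsilon\}
\]
satisfies $\PP(w_t\in S_i^\epsilon)\ge p_w(\epsilon)$.
\end{assumption}

\begin{remark}[Causality]
Independence of $w_t$ from $\F_t$ says that the input does not anticipate the noise. It is stated in \cite[Section~4]{li} and used implicitly in the proofs of \cite{xu}. The theorem of \cite{xu} requires it. For example, let $n_x=n_u=1$, $\theta^*=0$, $x_0=0$ and $\W=[-1,1]$, and let $u_t=w_t$ be uniform on $\{\pm1\}$. All other assumptions hold, with $\sigma_z=1$ and $p_z=1/2$, but $\Theta_T\supseteq\{0\}\times[0,2]$ for every $T$.
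\end{remark}

\noindent\textbf{Constants.}
The projection constant is $\xi=\min_{\|y\|_2=1}\sup_i h_i^\top y$, where the minimum exists by continuity. Thus
\begin{equation}\label{eq:xi}
\sup_i h_i^\top y\ge\xi\|y\|_2\qquad\text{for all }y\in\R^{n_x}.
\end{equation}
We have $0<\xi\le1$: if a unit vector $y$ had $h_i^\top y\le0$ for all $i$, the intersection of the half-spaces would contain a ray in direction $-y$. Following the numbering of \cite{xu}, put
\[
a_1=\frac{\sigma_zp_z}{4},\qquad a_2=\frac{64b_z^2}{\sigma_z^2p_z^2},\qquad a_3=\frac{p_z^2}{8},\qquad a_4=\frac{4b_z}{a_1},\qquad a_5=\frac{4b_z}{a_1\xi}.
\]
Assumption~\ref{a2} forces $p_z\le1$ and $\sigma_z\le b_z$. Hence $a_2\ge64$ and $a_5\ge a_4\ge16$, and the maxima with $1$ taken in the definitions of \cite{xu} have no effect.

\section{Convergence Rate without Excitation Windows}

This section states the one-term bound and the rates that follow from it.

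\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}--\ref{a3}, for all $T\ge1$ and $\delta>0$,
\begin{equation}\label{eq:one}
\PP\bigl(\diam(\Theta_T)>\delta\bigr)\le a_5^{n_xn_z}\exp\Bigl(-\frac{p_zT}{16}\,p_w\Bigl(\frac{a_1\delta\xi}{4}\Bigr)\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm1}.

\medskip\noindent\textbf{On Inequality \eqref{eq:one}.}
A wrong parameter is rejected, together with its neighbors, when the regressor exposes its error and the noise then falls in the matching slice. These two events account for the factors $p_z$ and $p_w$ in the exponent. The prefactor counts the neighborhoods that must be rejected.

\begin{corollary}\label{cor1}
Under Assumptions \ref{a1}--\ref{a3}, suppose that $p_w(\epsilon)\ge\kappa\epsilon^s$ for $0<\epsilon\le\epsilon_0$, where $\kappa,s>0$. For $\eta\in(0,1)$, let
\[
\epsilon_T=\Bigl(\frac{16\,(n_xn_z\log a_5+\log(1/\eta))}{\kappa\,p_zT}\Bigr)^{1/s}.
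\]
If $\epsilon_T\le\epsilon_0$, then $\diam(\Theta_T)\le4\epsilon_T/(a_1\xi)$ with probability at least $1-\eta$.
\end{corollary}

\noindent\textbf{On convergence rates.}
Corollary~\ref{cor1} gives the rate $\xi^{-1}(n_xn_z/T)^{1/s}$ of \cite[Corollary~2]{xu}. The derivation in \cite{xu} uses one sample per window, so it has $T/m$ in place of $T$, with $m$ of order $n_z+\log(T/\eta)$ absorbed in the $\tilde O$ notation. That loss does not occur here. For uniform noise on a cube, $s=1$ and $\xi=n_x^{-1/2}$. With $\sigma_z,p_z,\kappa,\eta$ fixed, the rate is then $O(n_x^{3/2}n_z\log(a_5)/T)$, compared with $\tilde O(n_x^{3/2}n_z^2/T)$ in \cite[Corollary~3.2]{li}.

\section{Convergence Rate in the Form of Xu and Li}

This section recovers both theorems of \cite{xu}.

\begin{theorem}\label{thm2}
Under Assumptions \ref{a1}--\ref{a3}, for all $T>m>0$ and $\delta>0$,
\begin{equation}\label{eq:two}
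\PP\bigl(\diam(\Theta_T)>\delta\bigr)\le\max\Bigl\{\,
\underbrace{a_2^{n_z}e^{-a_3m}}_{\text{Term A}},\ \
\underbrace{a_5^{n_xn_z}\Bigl[1-p_w\Bigl(\frac{a_1\delta\xi}{4}\Bigr)\Bigr]^{\lceil T/m\rceil-1}}_{\text{Term B}}\,\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm2}.

\medskip\noindent\textbf{Differences from the original statement.}
Theorem~2 of \cite{xu} bounds the same probability by
\[
\frac Tm\,\tilde O\bigl(n_z^{5/2}\bigr)\cdot\text{Term A}\;+\;\tilde O\bigl((n_xn_z)^{5/2}\bigr)\cdot\text{Term B}.
\]
Since $T/m>1$, Inequality \eqref{eq:two} implies that theorem with both $\tilde O$ factors equal to $1$. It also covers the extension to infinitely many half-spaces stated in \cite{xu}.

\medskip\noindent\textbf{On the role of PE.}
Theorem~\ref{thm1} alone does not imply \eqref{eq:two}, because Term B vanishes as $p_w\to1$ while the right side of \eqref{eq:one} does not. This matters only when $p_w(a_1\delta\xi/4)>n_x/(n_x+1)$, and then all of $\W$ has diameter at most $a_1\delta/2$. PE enters the proof only in this degenerate case. There it implies the diameter bound deterministically, so we never condition on it.

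The pointwise boundary-visiting assumption of \cite{lu} needs no separate argument. The next corollary contains Theorem~1 of \cite{xu}.

\begin{corollary}\label{cor2}
Under Assumptions \ref{a1} and \ref{a2}, suppose that $\PP(\|w_t-c\|_2<\epsilon)\ge q_w(\epsilon)>0$ for all $c\in\partial\W$ and $\epsilon>0$. Then \eqref{eq:one} and \eqref{eq:two} hold with $(p_w,\xi,a_5)$ replaced by $(q_w,1,a_4)$.
\end{corollary}

\section{Conclusions and Future Directions}

The diameter bound of Xu and Li follows from a small-ball estimate for the constraint violation, together with Helly's theorem in one degenerate case. Removing the windows shortens the proof and saves a factor of order $n_z+\log T$ in the sample size. The argument does not settle whether the factor $n_xn_z$ is necessary for general $\W$, or whether the rate for the $\ell_2$ ball can be improved, as the experiments in \cite{xu} suggest.

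\appendix
\section*{Appendix}

\noindent\textbf{List of contents.}
Appendix~\ref{app:lem} proves the small-ball lemma, Appendices~\ref{app:thm1} and~\ref{app:thm2} prove the two theorems, and Appendix~\ref{app:cor} proves the corollaries. Throughout, we write
\[
\epsilon=\frac{a_1\delta\xi}{4},\qquad p=p_w(\epsilon),\qquad n=\Bigl\lfloor\frac{T-1}{2}\Bigr\rfloor\ge\frac T2-1,\qquad \T=\{2,4,\dots,2n\}.
\]
We use only even times because the residual at time $t-1$ involves $w_{t-1}$, which need not be $\F_{t-1}$-measurable.

\section{A Uniform Small-Ball Lemma}\label{app:lem}

\begin{lemma}\label{lem}
Let $0<\alpha\le2L$ and $q\in(0,1]$. For $t\in\T$, let $f_t:\R^k\to\R$ be a random $L$-Lipschitz function. Suppose that, for every unit vector $v$, the variable $f_t(v)$ is $\F_{t+1}$-measurable and
\[
\PP\bigl(f_t(v)\ge\alpha\mid\F_{t-1}\bigr)\ge q .
\]
Then, outside an event of probability at most $(6L/\alpha)^ke^{-qn/4}$, every unit vector $v$ satisfies $f_t(v)\ge\alpha/2$ for more than $qn/4$ of the times $t\in\T$.
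\end{lemma}

\begin{proof}
Fix a unit vector $v$. Let $I_t=\mathbf 1\{f_t(v)\ge\alpha\}$ and $N=\sum_{t\in\T}I_t$. Then
\[
\E[e^{-I_t}\mid\F_{t-1}]\le1-(1-e^{-1})q\le e^{-q/2},
\]
and $I_2,I_4,\dots,I_{t-2}$ are $\F_{t-1}$-measurable. The tower rule gives $\E e^{-N}\le e^{-qn/2}$, so $\PP(N\le qn/4)\le e^{-qn/4}$ by Markov's inequality.

Now take a union bound over a net of the sphere with radius $\alpha/(2L)$ and at most $(6L/\alpha)^k$ points. Replacing a unit vector by its nearest net point changes each $f_t$ by at most $\alpha/2$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}

For $T\le5$ the bound exceeds $1$, since $a_5\ge16$. So let $T\ge6$, which gives $n\ge T/3$.

\medskip\noindent\textbf{Step 1: The constraint violation.}
For $\gamma\in\R^{n_x\times n_z}$, define
\[
f_t(\gamma)=\dist\Bigl(w_t-\frac\delta2\,\gamma z_t,\ \W\Bigr).
\]
This is $\F_{t+1}$-measurable and $(b_z\delta/2)$-Lipschitz in $\gamma$. The set $\Theta_T$ is convex and contains $\theta^*$. If its diameter exceeds $\delta$, it has a point farther than $\delta/2$ from $\theta^*$, and hence a point $\theta^*+\frac\delta2\gamma$ with $\|\gamma\|_F=1$. Therefore
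\begin{equation}\label{eq:red}
\diam(\Theta_T)>\delta\ \Longrightarrow\ \text{some $\gamma$ with $\|\gamma\|_F=1$ has $f_t(\gamma)=0$ for all $t\in\T$.}
\end{equation}

\noindent\textbf{Step 2: The regressor exposes the error.}
Fix $t\in\T$ and $\gamma$ with $\|\gamma\|_F=1$. Write the rows of $\gamma$ as $\rho_j\lambda_j^\top$, where the $\lambda_j$ are unit vectors and $\sum_j\rho_j^2=1$. The variable $Y=\sum_j\rho_j^2\,\mathbf 1\{|\lambda_j^\top z_t|\ge\sigma_z\}$ lies in $[0,1]$, so Assumption~\ref{a2} gives
\[
p_z\le\E[Y\mid\F_{t-1}]\le\frac{p_z^2}{4}+\PP\Bigl(Y>\frac{p_z^2}{4}\Bigm|\F_{t-1}\Bigr).
\]
Since $\|\gamma z_t\|_2^2\ge\sigma_z^2Y$ and $\sigma_zp_z/2=2a_1$, it follows that
\begin{equation}\label{eq:exc}
\PP\bigl(\|\gamma z_t\|_2>2a_1\mid\F_{t-1}\bigr)\ge\tfrac34\,p_z .
\end{equation}

\noindent\textbf{Step 3: The noise rejects an exposed error.}
Let $y$ be a deterministic vector with $\|y\|_2>a_1\delta$. By \eqref{eq:xi}, some $i$ has $h_i^\top y>a_1\delta\xi=4\epsilon$. If $w_t\in S_i^\epsilon$, then $h_i^\top(w_t-y-c_i)<-3\epsilon$, so $w_t-y$ is farther than $3\epsilon$ from a half-space containing $\W$. Hence
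\[
\PP\bigl(\dist(w_t-y,\W)\ge3\epsilon\bigr)\ge p .
\]
The vector $\frac\delta2\gamma z_t$ is $\F_t$-measurable and $w_t$ is independent of $\F_t$. Thus $\PP(f_t(\gamma)\ge3\epsilon\mid\F_t)\ge p$ on the event $\{\|\gamma z_t\|_2>2a_1\}$. By \eqref{eq:exc} and the tower rule,
\[
\PP\bigl(f_t(\gamma)\ge3\epsilon\mid\F_{t-1}\bigr)\ge\tfrac34\,p_z\,p .
\]

\noindent\textbf{Step 4: Applying the lemma.}
Use Lemma~\ref{lem} with $k=n_xn_z$, $L=b_z\delta/2$, $\alpha=3\epsilon$ and $q=\frac34p_zp$. Here $6L/\alpha=a_5\ge3$, so $\alpha\le2L$. By \eqref{eq:red},
\[
\PP\bigl(\diam(\Theta_T)>\delta\bigr)\le a_5^{n_xn_z}e^{-3p_zpn/16}\le a_5^{n_xn_z}e^{-p_zpT/16}.
\]
This is \eqref{eq:one}.\qed

\section{Proof of Theorem \ref{thm2}}\label{app:thm2}

Since $a_2\ge64>e^4$, Term A exceeds $1$ unless $a_3m>4n_z$. We may therefore assume
\begin{equation}\label{eq:m}
m>\frac{32n_z}{p_z^2}\ge\frac{16(n_x+1)}{p_z}.
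\end{equation}
In particular $T>32$ and $n\ge1$.

\medskip\noindent\textbf{Case 1: $1-p\ge1/(n_x+1)$.}
By \eqref{eq:m},
\[
\log\frac1{1-p}\le\frac p{1-p}\le(n_x+1)\,p\le\frac{p_z\,p\,m}{16}.
\]
Hence $e^{-p_zpT/16}\le(1-p)^{T/m}\le(1-p)^{\lceil T/m\rceil-1}$, and Theorem~\ref{thm1} bounds the probability by Term B.

\medskip\noindent\textbf{Case 2: $1-p<1/(n_x+1)$.}
By a union bound, $w_0$ lies in any $n_x+1$ given slices $S_i^\epsilon$ with positive probability. The slices are compact and convex, so by Helly's theorem they all share a point $\bar w$. Every $w\in\W$ satisfies $h_i^\top(\bar w-w)\le h_i^\top(\bar w-c_i)\le\epsilon$ for all $i$. By \eqref{eq:xi}, this gives $\|\bar w-w\|_2\le\epsilon/\xi$. Thus $\diam(\W)\le2\epsilon/\xi=a_1\delta/2$.

Apply Lemma~\ref{lem} to $f_t(\lambda)=|\lambda^\top z_t|$, with $k=n_z$, $L=b_z$, $\alpha=\sigma_z$ and $q=p_z$. Its exceptional event has probability at most
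\[
(6b_z/\sigma_z)^{n_z}e^{-p_zn/4}\le e^{1/4}(6b_z/\sigma_z)^{n_z}e^{-p_zT/8}\le\text{Term A}.
\]
Outside this event, every unit vector $\lambda$ satisfies
\[
\sum_{t\in\T}(\lambda^\top z_t)^2\ge\frac{p_zn}{4}\cdot\frac{\sigma_z^2}{4}\ge na_1^2 .
\]
For $\theta,\theta'\in\Theta_T$ and $t\in\T$, the vector $(\theta-\theta')z_t$ is a difference of two points of $\W$. Applying the last display to each row of $\theta-\theta'$, we obtain
\[
na_1^2\,\|\theta-\theta'\|_F^2\le\sum_{t\in\T}\|(\theta-\theta')z_t\|_2^2\le n\,\frac{a_1^2\delta^2}{4}.
\]
So $\diam(\Theta_T)\le\delta/2$ outside an event of probability at most Term A.\qed

\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}\label{app:cor}

For Corollary~\ref{cor1}, take $\delta=4\epsilon_T/(a_1\xi)$ in \eqref{eq:one}. The right side is then at most $a_5^{n_xn_z}\exp(-p_zT\kappa\epsilon_T^s/16)=\eta$.

For Corollary~\ref{cor2}, pair each unit vector $h$ with a minimizer $c\in\partial\W$ of $h^\top w$ over $\W$. The resulting half-spaces have intersection $\W$, and $\xi=1$, so $a_5=a_4$. By the Cauchy--Schwarz inequality, for every $r>0$ the slice of width $r$ at $(c,h)$ contains $\{w\in\W:\|w-c\|_2<r\}$. Hence Assumption~\ref{a3} holds with $p_w=q_w$, and both theorems apply.\qed

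\end{document}
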